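# Sharp estimates on the domain of solvability of quadratic equations: The failure of the mapping degree in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case size of the ball of right-hand sides $u$ for which a quadratic equation $x+Q(x)=u$ on a real Hilbert space has a solution in a prescribed ball. The data are the bounds $|\langle Q(x),x\rangle|\le k\|x\|^3$ and $|\langle DQ(x)h,h\rangle|\le K\|x\|\|h\|^2$, where $0\le 2k<K$. In every finite dimension, the mapping degree gives a solution with $\|x\|\le 1/(2k)$ whenever $\|u\|\le 1/(4k)$. We prove that in infinite dimensions the sharp radius is only $1/K-k/K^2$. Just beyond it, the ball need not contain even approximate solutions.

The main step is an equation with an energy preserving quadratic term whose residual is bounded below on the whole space. It yields a polynomial self-map of degree two of the Hilbert ball without approximate fixed points, and a rational retraction of that ball onto its sphere. The same radius is a computational threshold in $\mathbb R^n$. Up to it, an approximate solution is found with a number of evaluations independent of $n$. Beyond it, deterministic methods need a number of evaluations at least linear in $n$, and the problem with explicit coefficients and inverse polynomial tolerance is PPAD-hard.

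## 1 Introduction

The Inverse Function Theorem (IFT) says that an equation $F(x)=u$ stays solvable when $u$ moves a little from a regular nominal value. In applications one needs to know how far $u$ may move. This distance is called the robustness margin. Quadratic equations are the basic case, since they include power flow equations, Riccati equations and the steady equations of incompressible flow.

One family of estimates comes from contraction or monotonicity; Holtzman [8] is an example. Such estimates hold in infinite dimensions and come with an algorithm. A second family comes from the mapping degree. Dvijotham et al. [5] use the degree to bound the margins of quadratic systems. Jindal, Chatterjee and Banavar [9] use it to obtain explicit domains for the inverse and implicit function theorems in finite dimensions. Their estimate consists of one inequality for existence and another for uniqueness. They point out that the second can be dropped if existence is all that is wanted, and that finer homotopies, such as that of Poincaré and Bohl, may give better estimates [9, Remark 3.6].

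These suggestions do lead to a larger domain, sometimes an infinitely larger one (Proposition 2.4), and the resulting formula does not mention the dimension. This raises two questions. Is the additional domain still there in Hilbert space, at least in the sense of approximate solutions? In $\mathbb R^n$, can its solutions be found cheaply? We answer both in the negative, for every enlargement of the radius given by monotonicity.

The first question is a form of Brouwer's theorem in infinite dimensions. Kakutani [10] found continuous self-maps of the Hilbert ball without fixed points. A familiar variant of his example,
$$x\mapsto\big(\tfrac12(1-\|x\|^2),x_0,x_1,\dots\big),$$
is quadratic, but it moves some points arbitrarily little. Lipschitz maps that move every point by a fixed amount came much later, through the work of Nowak [14], Benyamini and Sternfeld [2], and Lin and Sternfeld [11]. Smooth counterexamples to Brouwer's theorem are discussed by Azagra and Jiménez-Sevilla [1]. One cannot simply approximate these maps by polynomials, because the Weierstrass theorem fails on the Hilbert ball (Nemirovskii and Semenov [12]). Nor would approximation control the algebraic degree. We know of no earlier quadratic example without approximate fixed points.

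### 1.1 Contributions

(i) On every infinite-dimensional real Hilbert space we construct a bounded bilinear map $B$ with $\langle B(x,y),y\rangle=0$ for which $x\mapsto x+B(x,x)$ does not have dense range (Theorem 3.2). In finite dimensions every such map is onto.

(ii) We find the exact worst-case robustness margin of quadratic equations on Hilbert spaces, in terms of the two constants $k$ and $K$ (Theorem 3.1). The lower bounds are classical. The new part is the matching upper bound in infinite dimensions.

(iii) We show that Brouwer's theorem fails on the Hilbert ball, even approximately, for polynomials of degree two. This degree is the least possible. We also construct a rational retraction of the ball onto the sphere (Corollaries 4.1 and 4.2).

(iv) We show that the Hilbert space radius is also the threshold for computing solutions in $\mathbb R^n$. This holds for deterministic methods that only evaluate $F$ and, in the sense of PPAD-hardness, for equations given by their coefficients (Theorem 4.5).

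### 1.2 Notations

All spaces are real, and $H\ne\{0\}$ is a Hilbert space. The space $\mathbb R^n$ carries the Euclidean norm. The closed ball of radius $r$ about the origin is $\mathbb B_r$, and $\mathcal L(E,E')$ is the space of bounded linear maps. A polynomial is a finite sum of diagonals of bounded multilinear maps. A map $Q$ is *quadratic* if $Q(x)=B(x,x)$ with $B$ bounded and bilinear.

We write $t_+=\max\{t,0\}$. Sequences are indexed by $i\ge0$, and entries with negative index are zero. The unit sequences are $e_0,e_1,\dots$. Squares and square roots of sequences are taken entrywise.

## 2 Degree Theory and Monotone Maps: Preliminaries

We use three properties of the degree of a continuous map $G:\mathbb B_r\subset\mathbb R^n\to\mathbb R^n$ that has no zero on the sphere; see [15].

- **(DEG-a)** The identity has degree $1$.
- **(DEG-b)** The degree is constant along homotopies with no zero on the sphere.
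- **(DEG-c)** A map with no zero in the ball has degree $0$.

A map $G$ is *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$ in its domain.

**Theorem 2.1** (Browder [3], Hartman and Stampacchia [6]). *If $G:\mathbb B_r\subset H\to H$ is continuous and monotone, there is $x\in\mathbb B_r$ with*
$$\langle G(x),y-x\rangle\ge0\qquad\text{for all }y\in\mathbb B_r.\tag{2.1}$$

Suppose in addition that $\langle G(x),x\rangle\ge0$ on the sphere. Then (2.1) forces $G(x)=0$. This is clear at an interior point. On the sphere, minimizing over $y$ gives $r\|G(x)\|\le-\langle G(x),x\rangle\le0$.

**Definition 2.2.** Let $K>0$ and $0\le2k\le K$. The class $\mathcal Q_H(k,K)$ consists of the maps $F(x)=x+Q(x)$, with $Q:H\to H$ quadratic, such that
$$|\langle Q(x),x\rangle|\le k\|x\|^3,\qquad|\langle DQ(x)h,h\rangle|\le K\|x\|\|h\|^2\tag{2.2}$$
for all $x,h\in H$. The *robustness margin* of $F$ over $\mathbb B_r$ is
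$$\operatorname{mar}(F,r)=\sup\{\rho\ge0\mid\mathbb B_\rho\subset F(\mathbb B_r)\}.$$
We put
$$\rho_*=\frac1K-\frac{k}{K^2}.$$

The restriction $2k\le K$ loses nothing, since $DQ(x)x=2Q(x)$. Any equation of degree two with a regular solution takes the form $x+Q(x)=u$ after a translation and multiplication by the inverse Jacobian.

**Lemma 2.3.** *Every $F\in\mathcal Q_H(k,K)$ is monotone and $4$-Lipschitz on $\mathbb B_{1/K}$.*

*Proof.* Monotonicity follows from $\langle DF(x)h,h\rangle\ge(1-K\|x\|)\|h\|^2$.

Write $Q(x)=q(x,x)$ with $q$ symmetric, and put $b_x(y,z)=\langle q(x,y),z\rangle+\langle q(x,z),y\rangle$. The form $b_x$ is symmetric and $b_x(h,h)=\langle DQ(x)h,h\rangle$, so its norm is at most $K\|x\|$. Since
$$\langle DQ(x)y,z\rangle=b_x(y,z)+b_y(x,z)-b_z(x,y),$$
we get $\|DQ(x)\|\le3K\|x\|$. ∎

The next proposition records the two classical estimates.

**Proposition 2.4.** *Let $F\in\mathcal Q_H(k,K)$, and let $r>0$ satisfy $2kr\le1$. If $\dim H<\infty$, or if $Kr\le1$, then $\mathbb B_{r-kr^2}\subset F(\mathbb B_r)$.*

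*Proof.* On the sphere of radius $r$,
$$\langle F(x)-u,x\rangle\ge r\,(r-kr^2-\|u\|).\tag{2.3}$$
Suppose $\dim H<\infty$ and $\|u\|<r-kr^2$. By (2.3), the segment from the identity to $F-u$ is a homotopy with no zero on the sphere. Hence $F-u$ has a zero, by (DEG-a)–(DEG-c). Compactness covers the case $\|u\|=r-kr^2$.

If $Kr\le1$, apply Lemma 2.3, Theorem 2.1 and (2.3). ∎

With $2k=K=\|D^2F\|$ and $r=1/K$, this is the radius of [9, Corollary 3.5] for the Euclidean norm and $DF(0)=I$. When $2k<K$, the degree reaches the radius $1/(4k)$, while monotonicity stops at $\rho_*<1/(4k)$. For $k=0$ we read $1/k$ as $\infty$.

**Definition 2.5.** A bounded bilinear map $B:H\times H\to H$ is *lossless* if $\langle B(x,y),y\rangle=0$ for all $x,y$. Equivalently, each operator $B(x,\cdot)$ is skew-adjoint.

If $J$ is bounded and skew-adjoint, then $I+J$ is invertible and $\|(I+J)^{-1}\|\le1$. For $v$ in a Hilbert space $E$, define the skew-adjoint operator $J_v$ on $\mathbb R\oplus E$ by $J_v(a,w)=(\langle v,w\rangle,-av)$. Then $\|J_v\|=\|v\|$ and
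$$(I+J_v)^{-1}(1,0)=\frac{(1,v)}{1+\|v\|^2}.\tag{2.4}$$

## 3 Sharp Estimates for Quadratic Equations

**Theorem 3.1.** *Let $K>0$ and $0\le2k\le K$, and let $r>0$ satisfy $2kr\le1$. Then*
$$\inf_{F\in\mathcal Q_H(k,K)}\operatorname{mar}(F,r)=\begin{cases}r-kr^2&\text{if }\dim H<\infty\text{ or }Kr\le1,\\ \rho_*&\text{if }\dim H=\infty\text{ and }Kr>1.\end{cases}$$
*Moreover, suppose $\dim H=\infty$, $2k<K$ and $\rho>\rho_*$. Then there are $F\in\mathcal Q_H(k,K)$, $u\in\mathbb B_\rho$ and $c>0$ such that*
$$\|F(x)-u\|\ge c\qquad\text{whenever }2k\|x\|\le1.\tag{3.1}$$

Theorem 3.1 rests on the following result.

**Theorem 3.2.** *If $\dim H=\infty$, there are a lossless map $B$, a vector $u\in H$ and $c>0$ such that*
$$\|x+B(x,x)-u\|\ge c\qquad\text{for all }x\in H.$$

To prove Theorem 3.2 we first identify a class of maps on $\ell_2$ that can be approximated by polynomials. We then find in this class a bounded map without approximate fixed points. Finally, we encode its fixed point equation in a lossless equation.

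**Definition 3.3.** Let $E$ be a separable Hilbert space. A *chain* is a map
$$\ell_2\ni x\mapsto M_d(x)\cdots M_1(x)z\in E,$$
where $d\ge0$, the spaces $Z_0,\dots,Z_d=E$ are separable Hilbert spaces, $z\in Z_0$, and each $M_j:\ell_2\to\mathcal L(Z_{j-1},Z_j)$ is bounded and linear. A map $\ell_2\to E$ is *approximable* if on every ball it is a uniform limit of finite sums of chains.

Approximable maps are bounded and uniformly continuous on balls. Constant maps and the identity are chains.

**Lemma 3.4.**

(a) *Approximability is preserved by sums, bounded linear maps of the target, multiplication by approximable scalar functions, inner products, and entrywise products in $\ell_2$.*

(b) *Let $s:\ell_2\to\mathbb R$ and $y^1,\dots,y^m:\ell_2\to\ell_2$ be approximable, and let $\Phi:\mathbb R\times\mathbb R^m\to\mathbb R$ be continuous. Suppose that for every $x$ the sequence*
$$Y(x)_i=\Phi\big(s(x),y^1(x)_i,\dots,y^m(x)_i\big)$$
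*has at most two nonzero entries. Then $Y$ is approximable.*

*Proof.* (a) The operations are bounded and linear or bilinear, so it suffices to treat chains $P=M_d\cdots M_1z$ and $P'=M'_l\cdots M'_1z'$. A linear map of the target is absorbed in the last factor. In the Hilbert tensor product,
$$P\otimes P'=(I\otimes M'_l)\cdots(I\otimes M'_1)(M_d\otimes I)\cdots(M_1\otimes I)(z\otimes z')$$
is a chain. This covers multiplication by scalar functions. It also covers entrywise products, because taking the diagonal is a bounded map $\ell_2\otimes\ell_2\to\ell_2$. Finally,
$$\langle P,P'\rangle=\big\langle (M'_1)^*\cdots(M'_l)^*M_d\cdots M_1z,\,z'\big\rangle$$
is a chain followed by a linear functional.

(b) Fix a ball. Let $T$ be the closure of its image under $s$, and let $L$ bound every $\|y^j\|$ on it. Letting $i\to\infty$ shows that $\Phi(t,0)=0$ for $t\in T$.

For $\epsilon>0$ put $\Phi_\epsilon=\operatorname{sign}(\Phi)(|\Phi|-\epsilon)_+$. Replacing $\Phi$ by $\Phi_\epsilon$ changes $Y(x)$ by at most $\sqrt2\,\epsilon$. On the compact set $T\times[-L,L]^m$, the function $\Phi_\epsilon(t,\xi)$ vanishes for all small $\|\xi\|$, uniformly in $t$. Hence $\Phi_\epsilon(t,\xi)/\|\xi\|^2$ extends continuously to this set. By the Weierstrass theorem there is a polynomial $\pi$ with
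$$\big|\Phi_\epsilon(t,\xi)-\|\xi\|^2\pi(t,\xi)\big|\le\epsilon\|\xi\|^2$$
there. Replacing $\Phi_\epsilon$ by $\|\xi\|^2\pi$ changes the sequence by at most $\epsilon mL^2$ in $\ell_1$, hence also in $\ell_2$.

Every monomial of $\|\xi\|^2\pi$ contains an entry of $\xi$, so the resulting map is approximable by (a). Since $\epsilon$ and the ball were arbitrary, so is $Y$. ∎

The plan of the next proof, retracting onto an infinite fan of triangles and then moving the fan, is that of Lin and Sternfeld [11]. The use of a backward and a forward motion also appears in Hirsch et al. [7]. What we need in addition is a formula to which Lemma 3.4 applies.

**Lemma 3.5.** *There are an approximable map $S:\ell_2\to\mathbb B_1\subset\ell_2$ and $c_0\in(0,1]$ with $\|S(x)-x\|\ge c_0$ for all $x\in\ell_2$.*

*Proof.* Let $\Sigma$ be the set of nonnegative sequences supported on at most two consecutive indices. For $\tau\ge0$ define $\gamma(\tau)_i=(1-|\tau-i|)_+$. Every nonzero $p\in\Sigma$ can be written uniquely as $p=\sigma\gamma(\tau)$, and $\sigma=\|p\|_1$. The supports of $\gamma(\tau)$ and $\gamma(\tau+2)$ are disjoint.

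For nonnegative $v\in\ell_1$ put
$$R(v)_i=\Big(v_i-\sum_{|j-i|\ge2}v_j\Big)_+=\big(v_{i-1}+2v_i+v_{i+1}-\|v\|_1\big)_+.\tag{3.2}$$
If $R(v)_i$ and $R(v)_j$ were both positive with $|i-j|\ge2$, we would have $v_i>v_j>v_i$. Thus $R(v)\in\Sigma$. Also $0\le R(v)\le v$, and $R$ is the identity on $\Sigma$.

Let
$$\chi(\sigma)=\min\{2\sigma,1\},\qquad\omega(\sigma)=\max\{-2,\min\{16\sigma-10,2\}\}.$$
Thus $\omega=-2$ for $\sigma\le\frac12$, and $\omega=2$ for $\sigma\ge\frac34$. For $p=\sigma\gamma(\tau)$ define
$$v(p)=(1-\chi(\sigma))e_0+\chi(\sigma)\,\gamma\big((\tau+\omega(\sigma))_+\big),\qquad g(p)=R(v(p)),$$
with $v(0)=e_0$. Finally, set
$$S(x)=\sqrt{g(R(x^2))}.$$
Since $\|g(p)\|_1\le\|v(p)\|_1=1$, the map $S$ takes values in $\mathbb B_1$.

*Claim 1: $\|g(p)-p\|_1\ge\frac14$ for all $p\in\Sigma$.* There are four cases.

- If $\sigma\ge\frac34$, then $g(p)=\gamma(\tau+2)$. Its support is disjoint from that of $p$, so the distance is at least $1$.
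- If $\frac12\le\sigma\le\frac34$, then $\|g(p)\|_1=1\ge\|p\|_1+\frac14$.
- If $p=0$, or if $\sigma\le\frac12$ and $\tau\le2$, then $g(p)=e_0$. The distance is at least $\frac12$.
- If $0<\sigma\le\frac12$ and $\tau>2$, then $v(p)=(1-2\sigma)e_0+2\sigma\gamma(\tau-2)$. The supports of $g(p)$ and $p$ are disjoint, and $g(p)_0\ge(1-4\sigma)_+$. The distance is at least $\sigma+(1-4\sigma)_+\ge\frac14$.

*Claim 2: $S$ is approximable.* We regard all the following objects as functions of $x$ and apply Lemma 3.4 repeatedly. Put $p=R(x^2)$, so that
$$p_i=\big(x_{i-1}^2+2x_i^2+x_{i+1}^2-\|x\|^2\big)_+.$$
Then $p$ and $\sqrt p$ are approximable, and so is $\sigma=\langle\sqrt p,\sqrt p\rangle$. The sequences
$$m_i=\sum_{|j|\le3}p_{i+j},\qquad d_i=\sum_{|j|\le3}j\,p_{i+j}$$
are bounded linear images of $p$. For $p=\sigma\gamma(\tau)\ne0$ and $\omega=\omega(\sigma)$ we have
$$\sigma\,(1-|\tau+\omega-i|)_+=(m_i-|d_i+\omega m_i|)_+.\tag{3.3}$$
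Indeed, if $|\tau-i|\le3$, then $m_i=\sigma$ and $d_i=\sigma(\tau-i)$. If $|\tau-i|>3$, the support of $p$ meets $[i-3,i+3]$ at most in an endpoint, so $|d_i|=3m_i$. Both sides then vanish because $|\omega|\le2$.

Define
$$\tilde v_i=\frac{(m_i-|d_i+\omega(\sigma)m_i|)_+}{\max\{\sigma,1/2\}}.$$
If $p=0$, then $\tilde v=0$. Otherwise (3.3) gives $\tilde v_i=\chi(\sigma)(1-|\tau+\omega-i|)_+$. So $\tilde v$ has at most two nonzero entries. Hence $\tilde v$, $\sqrt{\tilde v}$ and $\|\tilde v\|_1=\|\sqrt{\tilde v}\|^2$ are approximable.

The sequences $v(p)$ and $\tilde v$ agree at every index $i\ge1$, and $\|v(p)\|_1=1$. Therefore
$$v(p)=\tilde v+(1-\|\tilde v\|_1)e_0,$$
which is approximable. Finally, $S(x)_i=\sqrt{(v_{i-1}+2v_i+v_{i+1}-1)_+}$ with $v=v(p)$, by (3.2). One more application of Lemma 3.4(b) proves the claim.

*Claim 3: $S$ moves every point by a fixed amount.* Let $y=S(x)$. Then $y^2\in\Sigma$, so $S(y)^2=g(y^2)$. By Claim 1 and the Cauchy–Schwarz inequality,
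$$\tfrac14\le\|S(y)^2-y^2\|_1\le\|S(y)+y\|\,\|S(y)-y\|\le2\|S(y)-S(x)\|.$$
By Claim 2, $S$ is uniformly continuous on $\mathbb B_2$. Choose $c_0\in(0,1]$ so that points of $\mathbb B_2$ at distance less than $c_0$ have images at distance less than $\frac18$. If $\|y-x\|<c_0$, then $x,y\in\mathbb B_2$, which contradicts the last display. ∎

Energy preserving quadratic terms were used as programmable components by Tao [17] in a dynamical setting. The following lemma provides a static component.

**Lemma 3.6.** *Let $S:\ell_2\to\ell_2$ be approximable, and let $L,\epsilon>0$. There are a separable Hilbert space $Z$, a vector $\zeta\in Z$, an operator $A\in\mathcal L(Z,\ell_2)$, and a bounded linear map $J:\ell_2\to\mathcal L(Z,Z)$ with skew-adjoint values, such that*
$$\|A(I+J(y))^{-1}\zeta-S(y)\|\le\epsilon\qquad\text{for all }y\in\mathbb B_L.$$

*Proof.* By approximation and direct sums, it suffices to treat one chain $P(y)=M_d(y)\cdots M_1(y)z$.

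Let $Z=Z_0\oplus\dots\oplus Z_d$, and let $\Pi_d$ be the projection onto $Z_d$. Let $M(y)$ act as $M_j(y)$ from $Z_{j-1}$ to $Z_j$, and as zero on $Z_d$. For small $t>0$ put
$$\zeta=z\in Z_0,\qquad J(y)=t\,(M(y)^*-M(y)),\qquad A=t^{-d}\Pi_d.$$
The Neumann series gives
$$A(I+J(y))^{-1}\zeta=\sum_{l\ge0}t^{l-d}\,\Pi_d\big(M(y)-M(y)^*\big)^l\zeta.$$
Each factor changes the index of the summand by one. So the terms with $l<d$ vanish, and the term with $l=d$ equals $P(y)$. The remaining terms sum to $O(t)$, uniformly on $\mathbb B_L$. ∎

*Proof of Theorem 3.2.* Take $S$ and $c_0$ from Lemma 3.5, and fix $s>0$ with $8s^2\le c_0/4$. Apply Lemma 3.6 with $L=2/s$ and $\epsilon=c_0/4$. On $H_0=Z\oplus\mathbb R\oplus\ell_2$ define
$$B\big((z,a,w),(z',a',w')\big)=\big(J(w/s)z',\ J_{sAz}(a',w')\big),\qquad u=(\zeta,1,0).$$
The map $B$ is lossless. Choose $c\in(0,1]$ with $c\|A\|\le c_0/4$ and $c\le sc_0/4$.

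Suppose that $x=(z,a,w)$ satisfies $\|x+B(x,x)-u\|<c$. Put $y=w/s$ and $v=sAz$. The inverses of $I+J(y)$ and $I+J_v$ have norm at most $1$, so (2.4) gives
$$\|z-(I+J(y))^{-1}\zeta\|<c,\qquad\Big\|w-\frac{v}{1+\|v\|^2}\Big\|<c.\tag{3.4}$$
The second inequality gives $\|w\|\le2$, so $y\in\mathbb B_L$. The first then gives
$$\|Az-S(y)\|\le c\|A\|+c_0/4\le c_0/2.$$
In particular $\|Az\|\le2$ and $\|v\|\le2s$. Using the second inequality again,
$$\|y-Az\|=\frac{\|w-v\|}{s}<\frac{c+\|v\|^3}{s}\le\frac cs+8s^2\le\frac{c_0}2.$$
Thus $\|y-S(y)\|<c_0$, contradicting Lemma 3.5. This proves the theorem on $H_0$.

Every infinite-dimensional $H$ contains an isometric copy of the separable space $H_0$. Compose both arguments of $B$ with the orthogonal projection onto that copy. The extension is lossless, and the residual at any point is at least the residual at its projection. ∎

The next lemma moves an arbitrary lossless equation to the edge of the monotone range. One scalar variable is driven to a value at which it almost cancels the linear term of all the others. A very small quadratic term then has a large effect.

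**Lemma 3.7.** *Let $\alpha,\beta\ge0$, $\lambda>2\alpha$ and $0<\epsilon\le1$. There is an integer $C\ge2$, depending only on these four numbers, with the following property.*

*Let $B_0$ be lossless on a Hilbert space $H_0$, and let $u_0\in H_0$. Let $N\ge\max\{1,\|B_0\|,\|u_0\|\}$ and $0<\eta\le1$. Put*
$$\delta=\frac\epsilon N,\qquad\nu=\frac{\eta}{CN^5},\qquad a_0=\frac{1-\nu}{\lambda},$$
*and on $\mathbb R\oplus H_0$ define*
$$F(a,h)=\big(a-\alpha a^2+\beta\|h\|^2,\ (1-\lambda a)h+\delta B_0(h,h)\big),\qquad u=\Big(a_0-\alpha a_0^2,\ \frac{\nu^2}{\delta}u_0\Big).$$

(a) *The first component of $u$ lies in $[0,\,1/\lambda-\alpha/\lambda^2]$, and the second has norm at most $\epsilon$.*

(b) *If $2\alpha a\le1$ and $\|F(a,h)-u\|\le\nu^3$, then $\xi=\delta h/\nu$ satisfies $\|\xi+B_0(\xi,\xi)-u_0\|\le\eta$.*

*Proof.* Put $\mu=\frac12-\frac\alpha\lambda>0$ and $C'=\frac\lambda\mu\big(\frac{16\beta}{\epsilon^2}+1\big)$. Choose an integer $C\ge\max\{4C'+1,1/\epsilon\}$.

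(a) The function $t-\alpha t^2$ increases on $[0,1/\lambda]$. Also $\nu^2N/\delta\le1/(C^2\epsilon)\le\epsilon$.

(b) Let $f$ be the first component of $F(a,h)-u$, so that $|f|\le\nu^3$. Then
$$(a_0-a)\big(1-\alpha(a+a_0)\big)=\beta\|h\|^2-f,$$
and the second factor on the left is at least $\mu$. Hence $\theta=\lambda(a_0-a)/\nu$ satisfies
$$-\frac{\lambda\nu^2}{\mu}\le\theta\le\frac\lambda\mu\Big(\frac{\beta\nu\|\xi\|^2}{\delta^2}+\nu^2\Big).\tag{3.5}$$
In particular $\theta\ge-C'/C\ge-\frac12$.

We have $1-\lambda a=\nu(1+\theta)$. Multiplying the second component of the residual by $\delta/\nu^2$ therefore gives
$$\|(1+\theta)\xi+B_0(\xi,\xi)-u_0\|\le\delta\nu\le\nu.$$
Take the inner product with $\xi$. Since $B_0$ is lossless, we get $\|\xi\|\le2(N+1)\le4N$. Now (3.5) gives $|\theta|\le C'\nu N^4$, and so
$$\|\xi+B_0(\xi,\xi)-u_0\|\le\nu+|\theta|\|\xi\|\le(4C'+1)\nu N^5\le\eta.\qquad∎$$

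*Proof of Theorem 3.1.* **Lower bounds.** These follow from Proposition 2.4. In the second case we apply it with radius $1/K<r$.

**The first upper bound.** Fix a unit vector $e$. The map $F(x)=x-k\langle x,e\rangle^2e$ belongs to $\mathcal Q_H(k,K)$. On $\mathbb B_r$ it satisfies $\langle F(x),e\rangle\le r-kr^2$, so its margin is at most $r-kr^2$.

**The second upper bound.** The conditions $Kr>1\ge2kr$ imply $2k<K$, so it remains to prove (3.1). Choose $0<\epsilon<\min\{1,K-2k\}$ so small that
$$\lambda=K-\epsilon\qquad\text{satisfies}\qquad\frac1\lambda-\frac{k}{\lambda^2}+\epsilon\le\rho.$$
Put $\alpha=k$ and $\beta=\lambda-k$.

*Claim: with these parameters, Lemma 3.7 always produces a map in $\mathcal Q_{\mathbb R\oplus H_0}(k,K)$ and a vector $u\in\mathbb B_\rho$.*

The bound on $u$ is Lemma 3.7(a). Write $x=(a,h)$ and $e=(1,0)$. The quadratic part of $F$ is $Q_1+Q_2$, where
$$Q_1(x)=(\lambda-k)\|x\|^2e-\lambda\langle x,e\rangle x,\qquad Q_2(x)=(0,\delta B_0(h,h)).$$
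We have $\langle Q_1(x),x\rangle=-ka\|x\|^2$ and $\langle Q_2(x),x\rangle=0$. This gives the first bound in (2.2).

For a unit vector $y$,
$$\langle DQ_1(x)y,y\rangle=-\big\langle x,\ \lambda(e-\langle e,y\rangle y)+2k\langle e,y\rangle y\big\rangle.$$
The vectors $e-\langle e,y\rangle y$ and $\langle e,y\rangle y$ are orthogonal components of $e$, and $2k<\lambda$. So this expression has modulus at most $\lambda\|x\|$. Writing $y=(a',h')$ and using that $B_0$ is lossless,
$$|\langle DQ_2(x)y,y\rangle|=\delta\,|\langle B_0(h',h),h'\rangle|\le\epsilon\|x\|.$$
Since $\lambda+\epsilon=K$, the second bound in (2.2) follows. This proves the claim.

Now write $H=\mathbb R\oplus H_0$. Take $B_0$ and $u_0$ from Theorem 3.2 on $H_0$, and take $\eta\in(0,1]$ smaller than the constant in that theorem. Lemma 3.7(b) then gives (3.1) with $c=\nu^3$. ∎

**Remark 3.8.**

(a) The failure in (3.1) is stable. It persists for all right-hand sides near $u$, and under perturbations of $F$ that are uniformly small on the ball.

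(b) Every compression of $F$ to a finite-dimensional subspace satisfies (2.2). If $4k\rho\le1$, every Galerkin truncation of the equation in (3.1) therefore has a solution with $2k\|x\|\le1$. Each of these solutions has residual at least $c$ in the full equation.

(c) Proposition 2.4 uses only the inequalities $\langle F(x),x\rangle\ge\|x\|^2-k\|x\|^3$ and $\langle DF(x)h,h\rangle\ge(1-K\|x\|)\|h\|^2$. Hence the formula in Theorem 3.1 is also exact for the larger class of $C^1$ maps that satisfy them.

## 4 Applications

We apply the results to fixed point theory, to equilibria of control systems, and to the cost of solving finite-dimensional equations.

### 4.1 Fixed Points and Retractions

Let $\dim H=\infty$. The vector $u$ in Theorem 3.2 is nonzero, and after rescaling we may assume $\|u\|=\frac12$. The map $V(x)=x+B(x,x)-u$ then satisfies
$$\|V(x)\|\ge c,\qquad\langle V(x),x\rangle\ge\|x\|^2-\tfrac12\|x\|\qquad(x\in H).\tag{4.1}$$

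**Corollary 4.1.** *If $\dim H=\infty$, there is a polynomial $T$ of degree two with $T(\mathbb B_1)\subset\mathbb B_1$ and $\inf_{x\in\mathbb B_1}\|T(x)-x\|>0$.*

*Proof.* Put $T(x)=x-tV(x)$ with $t>0$ small. Then $\|T(x)-x\|\ge tc$. Since $B(x,x)$ is orthogonal to $x$, on $\mathbb B_1$ we have
$$\|T(x)\|\le\sqrt{(1-t)^2+t^2\|B\|^2}+\tfrac t2\le1.\qquad∎$$

A continuous affine self-map of $\mathbb B_1$ is weakly continuous, so it has a fixed point by the Schauder–Tychonoff theorem. Degree two is therefore optimal.

All maps on the segment from the identity to $V$ have norm at least $\frac12$ on the unit sphere. Hence no invariant of polynomials of degree at most two on $H$ can satisfy (DEG-a)–(DEG-c). This stays true if "no zero" is replaced throughout by "bounded away from zero".

**Corollary 4.2.** *If $\dim H=\infty$, there are polynomials $P:H\to H$ and $q:H\to\mathbb R$, with $\inf_{\mathbb B_1}q>0$, such that $P/q$ maps $\mathbb B_1$ into the unit sphere and is the identity on that sphere.*

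*Proof.* For a unit vector $\psi$ and $w\ne-\psi$ put
$$\Gamma(\psi,w)=w+\frac{1-\|w\|^2}{\|w+\psi\|^2}\,(w+\psi).$$
This is the reflection of $\psi$ in the line spanned by $w+\psi$, so it is a unit vector. Moreover,
$$\|\Gamma(\psi,w)-w\|=\frac{\big|1-\|w\|^2\big|}{\|w+\psi\|}.$$

On $\mathbb B_1$ the function $\|V\|^2$ takes values in a compact subinterval of $(0,\infty)$. Approximating $t^{-1/2}$ there gives a polynomial $\pi$, positive on that interval, such that $W=\pi(\|V\|^2)V$ satisfies $\big|1-\|W\|^2\big|\le\frac14$ on $\mathbb B_1$. Put $W_j(x)=W(jx/m)$ for $0\le j\le m$. Take $m$ so large that $\|W_{j+1}-W_j\|\le\frac12$ on $\mathbb B_1$. Define
$$\Psi_0=\frac{W(0)}{\|W(0)\|},\qquad\Psi_{j+1}=\Gamma(\Psi_j,W_{j+1}).$$

We claim that $\|\Psi_j-W_j\|\le\frac14$ on $\mathbb B_1$. This holds for $j=0$. If it holds for $j$, then $\|\Psi_j+W_{j+1}\|\ge2-\frac34\ge1$. So $\Psi_{j+1}$ is defined and the bound holds for $j+1$.

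For $\frac12\le\|x\|\le1$, (4.1) gives $\langle W(x),x\rangle\ge0$. Hence $\langle\Psi_m(x),x\rangle\ge-\frac14$ and $\|x+\Psi_m(x)\|^2\ge\frac34$. For $\|x\|\le\frac12$ we have $\|x+\Psi_m(x)\|\ge\frac12$. Thus $x\mapsto\Gamma(\Psi_m(x),x)$ is defined on $\mathbb B_1$, has norm one, and equals $x$ on the sphere.

Every division in the construction is by a function bounded below by a positive constant on $\mathbb B_1$. Clearing denominators gives the form $P/q$. ∎

The denominator cannot be removed, since a polynomial of constant norm on a ball is constant.

### 4.2 Equilibria of Systems with a Lossless Nonlinearity

Consider the control system
$$\dot x=-x-B(x,x)+u,\tag{4.2}$$
with $B$ lossless and $u$ constant. Its trajectories satisfy $\|x(t)\|\le e^{-t}\|x(0)\|+\|u\|$. In finite dimensions it has an equilibrium for every $u$, by Proposition 2.4 with $k=0$.

**Corollary 4.3.** *On every Hilbert space, (4.2) has an equilibrium if $\|B\|\|u\|\le1$. If $\dim H=\infty$ and $\rho>1$, there are a lossless $B$ with $\|B\|\le1$ and an input $u\in\mathbb B_\rho$ for which the vector field in (4.2) is bounded away from zero on $H$.*

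*Proof.* We may assume $B\ne0$. The map $Q(x)=B(x,x)$ satisfies (2.2) with $k=0$ and $K=\|B\|$, so the first assertion follows from Proposition 2.4.

For the second, take $k=0$ and $K=1$ in the proof of Theorem 3.1. The quadratic part of $F$ is then the diagonal of
$$B\big((a,h),(a',h')\big)=\lambda J_h(a',h')+(0,\delta B_0(h,h')).$$
This map is lossless and has norm at most $\lambda+\epsilon=1$. ∎

The equation $x+B(x,x)=u$ is the abstract form of the steady Navier–Stokes equations, and $\|B\|\|u\|<1$ is the classical condition for uniqueness [18, Chapter II]. Existence for large data is proved there with a compact embedding. Corollary 4.3 shows that boundedness and the energy identity alone give existence for no constant larger than $1$.

### 4.3 Computing the Solutions Certified by the Degree

Fix $0\le2k<K$, and fix $\rho>0$ with $4k\rho\le1$.

**Problem 4.4.** Given $F\in\mathcal Q_{\mathbb R^n}(k,K)$, a vector $u\in\mathbb B_\rho$ and a tolerance $\tau\in(0,1]$, find $x$ with $2k\|x\|\le1$ and $\|F(x)-u\|\le\tau$.

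Membership of $F$ in the class is promised. By Proposition 2.4, an exact solution always exists. The class PPAD [16] is the complexity class of approximate Brouwer fixed points.

**Theorem 4.5.**

(a) *If $\rho\le\rho_*$, Problem 4.4 is solved with $O(\tau^{-2}\log(2/\tau))$ evaluations of $F$, where the constant depends only on $K$. For rational data, the running time is polynomial in the input length and $1/\tau$.*

(b) *If $\rho>\rho_*$, there is a tolerance $\tau_0>0$, independent of $n$, for which every deterministic method that accesses $F$ only through its values needs more than $(n-3)/2$ evaluations on some instance.*

(c) *If $\rho>\rho_*$ and $k,K$ are rational, Problem 4.4 is PPAD-hard when $F$ and $u$ are given by rational coefficients and $1/\tau$ is polynomial in $n$.*

*Proof.* **(a)** Put $t=\min\{1,K\tau/2\}$ and $G(x)=F(x)+tx-u$. By Lemma 2.3, on $\mathbb B_{1/K}$ the map $G$ is $5$-Lipschitz and satisfies $\langle G(x)-G(y),x-y\rangle\ge t\|x-y\|^2$. Let $\Pi$ be the nearest point projection onto this ball. Then
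$$x\mapsto\Pi\big(x-\tfrac{t}{25}G(x)\big)$$
is a contraction with factor $\sqrt{1-t^2/25}$. Its fixed point $x_t$ satisfies (2.1). By (2.3) and the observation after Theorem 2.1, $G(x_t)=0$. Thus $\|F(x_t)-u\|\le t/K$.

After $\lceil50t^{-2}\log(4/t)\rceil$ steps from the origin, the iterate is within $t/(4K)$ of $x_t$. Its residual is then at most $2t/K\le\tau$.

For the running time, use tolerance $\tau/2$ and round each iterate to a rational point of the ball. Errors of size $\varepsilon$ per step accumulate to at most $50\varepsilon/t^2$, so polynomial precision suffices.

**(b)** We use the resisting oracle method of Nemirovsky and Yudin [13]. Let $\hat F$, $\hat u$ and $c$ satisfy (3.1) on $\ell_2$, and put $\tau_0=\min\{1,c/2\}$. Choose $u\in\mathbb R^n$ with $\|u\|=\|\hat u\|$. We build a linear isometry $U$ into $\ell_2$ on a growing subspace of $\mathbb R^n$, starting with $Uu=\hat u$.

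When the method asks for $F(x)$, first extend $U$ so that its domain contains $x$. Then extend it so that its range contains $\hat F(Ux)$, and answer $U^{-1}\hat F(Ux)$. This uses at most two new dimensions. Treat the output of the method as one more query. With at most $(n-3)/2$ evaluations, at most $n$ dimensions are used.

Finally, extend $U$ to all of $\mathbb R^n$ and put $F(x)=U^*\hat F(Ux)$. This map belongs to $\mathcal Q_{\mathbb R^n}(k,K)$ and agrees with every answer. If the output $x$ satisfies $2k\|x\|\le1$, then
$$\|F(x)-u\|=\|\hat F(Ux)-\hat u\|\ge c>\tau_0.$$

**(c)** We reduce from Pure-Circuit, which is PPAD-complete by Deligkas et al. [4]. An instance is a finite set of nodes, each of which is an output of exactly one gate. One must assign $0$, $1$ or $\bot$ to every node so that the following rules hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
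- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

*Step 1: a real system.* Give each node $i$ a real variable $p_i$ and an affine function $L_i(p)$. For the output of a NOR gate with inputs $j,l$, take $2-4(p_j+p_l)$. For the outputs of a PURIFY gate with input $j$, take $4p_j-1$ and $4p_j-2$.

Fix a compactly supported, continuous, piecewise linear function $\phi:\mathbb R\to[0,1]$ that equals $\min\{1,t_+\}$ on $[-8,8]$. Suppose that
$$|p_i-\phi(L_i(p))|\le\tfrac1{10}\qquad\text{for all }i.\tag{4.3}$$
Then $-\frac1{10}\le p_i\le\frac{11}{10}$ and $|L_i(p)|\le8$. Read $p_i\le\frac1{10}$ as $0$, read $p_i\ge\frac9{10}$ as $1$, and read other values as $\bot$.

At a NOR gate, two zero inputs give $L_i\ge1$, and an input equal to one gives $L_i\le0$. At a PURIFY gate, both outputs are $0$ if $p_j\le\frac14$, and both are $1$ if $p_j\ge\frac34$. Also the first output is $1$ if $p_j\ge\frac12$, and the second is $0$ if $p_j\le\frac12$. So (4.3) yields a solution of the instance.

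*Step 2: a lossless equation.* The Poisson integrals of $\phi$ converge to $\phi$ uniformly on $\mathbb R$. Each of them is a uniform limit of its Riemann sums. Hence there are fixed rational numbers $c_j,\alpha_j,\beta_j$, $1\le j\le m$, with
$$\Big|\phi(t)-\sum_{j=1}^m\frac{c_j}{1+(\alpha_jt+\beta_j)^2}\Big|\le\frac1{20}\qquad(t\in\mathbb R).$$

Take unknowns $b$ and $(a_{ij},w_{ij})$, and set $p_i=\sum_jc_ja_{ij}$. Let $v_{ij}$ be the linear form obtained from $\alpha_jL_i(p)+\beta_j$ by multiplying its constant term by $b$. The system
$$b=1,\qquad a_{ij}+v_{ij}w_{ij}=1,\qquad w_{ij}-v_{ij}a_{ij}=0$$
has the form $\xi+B_0(\xi,\xi)=u_0$ with $B_0$ lossless. Both $\|B_0\|$ and $\|u_0\|$ are bounded by an integer $N$ that is polynomial in the number of nodes.

Suppose the residual is at most $\eta$. Then $|b-1|\le\eta$, and (2.4) gives $|a_{ij}-(1+v_{ij}^2)^{-1}|\le\eta$. The function $(1+v^2)^{-1}$ is $1$-Lipschitz, so
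$$|p_i-\phi(L_i(p))|\le\tfrac1{20}+C_0\eta$$
with an absolute constant $C_0$. A fixed small rational $\eta$ therefore ensures (4.3).

*Step 3: moving to the threshold.* Apply Lemma 3.7 with the parameters from the proof of Theorem 3.1, taking $\epsilon$ rational. By the claim in that proof, this gives a rational instance of Problem 4.4, and it is computed in polynomial time. Its tolerance $\tau=\nu^3=(\eta/(CN^5))^3$ is inverse polynomial. By Lemma 3.7(b), any solution gives residual at most $\eta$ in Step 2, and hence solves the Pure-Circuit instance. ∎

## 5 Conclusion

For quadratic equations described by the constants $0\le 2k<K$, the mapping degree certifies solvability up to the radius $1/(4k)$, and monotonicity certifies it up to $1/K-k/K^2$. In the worst case over this class, the whole gain is finite-dimensional. It disappears in Hilbert space, even for approximate solutions, and in $\mathbb R^n$ the solutions it provides are PPAD-hard to find.

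These statements concern the class (2.2). They do not exclude larger domains or fast methods for equations with further structure, such as compactness or the particular forms of the power flow and Riccati equations. The constant $c$ that we obtain in (3.1) is not explicit, and it becomes small as $\rho$ approaches $\rho_*$. We do not know whether Theorem 4.5(c) holds with a tolerance independent of the dimension.

## Appendix A A further result for non-Euclidean norms

Let $Q$ be quadratic on a normed space, with $\|Q(x)\|\le\|x\|^2$. If $\|u\|\le\frac14$, the map $x\mapsto u-Q(x)$ sends $\mathbb B_{1/2}$ into itself. In finite dimensions, $x+Q(x)=u$ therefore has a solution in $\mathbb B_{1/2}$. Like [9, Theorem 4.6], this estimate uses only the size of the quadratic form. It also fails in infinite dimensions.

**Proposition A.1.** *Let $X=\mathbb R\oplus\ell_2$ with the norm $\|(a,h)\|_X=|a|+\|h\|$, and let $\rho>\frac{25}{108}$. There are a quadratic map $Q$ with $\|Q(x)\|_X\le\|x\|_X^2$ and a vector $u$ with $\|u\|_X\le\rho$ such that*
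$$\inf_{\|x\|_X\le1/2}\|x+Q(x)-u\|_X>0.$$

*Proof.* Apply Lemma 3.7 with $\alpha=\beta=\frac35$ and $\lambda=\frac{18}5$ to the equation of Theorem 3.2, taking $\eta$ smaller than the constant in that theorem. Then $1/\lambda-\alpha/\lambda^2=\frac{25}{108}$, so $\|u\|_X\le\frac{25}{108}+\epsilon$. The residual exceeds $\nu^3$ whenever $|a|\le\frac56$.

For $s\ge t\ge0$,
$$(s+t)^2-\tfrac35|s^2-t^2|-\tfrac{18}5st=\tfrac25(s-2t)^2\ge0,$$
and the left side is symmetric in $s$ and $t$. Taking $\{s,t\}=\{|a|,\|h\|\}$ shows that the quadratic part of $F$ satisfies $\|Q(x)\|_X\le(1+\epsilon)\|x\|_X^2$.

Replace $Q$ by $Q/(1+\epsilon)$ and $u$ by $(1+\epsilon)u$. This rescales both the unknown and the residual by $1+\epsilon$. For small $\epsilon$ the assertion follows. ∎

We do not claim that the constant $\frac{25}{108}<\frac14$ is sharp.
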